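# On the Complexity of Degrees That Do Not Help

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $A$ helps a class of sets if, for some members $B$ and $C$, the set $C$ is recursive in $A\oplus B$ but not in $B$. We determine the first level of the Ershov hierarchy at which a nonrecursive set can fail to help. It is $\omega$ for the r.e. sets, $\omega^\omega$ for the $n$-r.e. sets with $n\ge2$, and $\alpha^\omega$ for the $\alpha$-computably approximable sets with $\omega\le\alpha<\varepsilon_0$. In particular, Arslanov's cupping theorem holds at every level below $\omega^\omega$ and fails at $\omega^\omega$, and there is a nonzero deep $\omega$-r.e. degree.

## 1 Introduction

We consider oracles below the halting problem $K$ that add nothing to the oracles of a given class. They arose in the work of Kummer and Stephan on degrees of inferability. Those authors constructed a 1-generic degree $\mathbf a<\mathbf 0'$ such that

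$$\mathbf c\le\mathbf a\cup\mathbf b\ \Rightarrow\ \mathbf c\le\mathbf b$$

for all r.e. degrees $\mathbf b,\mathbf c$, and then one that works for all $\omega$-r.e. degrees [7, Theorems 12.1, 12.5]. How simple can $\mathbf a$ be? Taking $\mathbf b=\mathbf 0$ shows that it cannot be $n$-r.e. in the first theorem, nor $\omega$-r.e. in the second.

This paper gives the exact answer in terms of the $\alpha$-computably approximable ($\alpha$-c.a.) sets. Although the two theorems were proved by the same method, their limits are far apart. In the first, $\mathbf a$ can be $\omega$-r.e. In the second, $\mathbf a$ can be $\omega^\omega$-c.a., but it cannot be $\omega^k$-c.a. for any $k$.

The lower bound is a cupping theorem. Arslanov [2] showed that every nonzero $n$-r.e. degree joins an incomplete d.r.e. degree to $\mathbf 0'$. By Cooper, Lempp and Watson [4] the partner can be low. We prove that every nonrecursive $\omega^k$-c.a. set has a low d.r.e. partner. This does not reduce to the r.e. case, since such a set need not compute any nonrecursive r.e. set. The closest transfinite result known to us concerns enumeration degrees: Soskova and Wu [12] cup every nonzero $\omega$-r.e. e-degree by an incomplete 3-r.e. e-degree. Soskova [11] showed that no uniformly $\Delta^0_2$ list contains partners for all nonzero $\Delta^0_2$ e-degrees.

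The upper bounds are obtained by relative genericity. For instance, a single $\omega$-r.e. set is 1-generic over every incomplete r.e. set. Bickford and Mills called $A$ *deep* if $(A\oplus B)'\equiv_T B'$ for all r.e. $B$. Lempp and Slaman [8] proved that deep r.e. sets are recursive, while Cholak, Groszek and Slaman [3] built a nonrecursive r.e. set that has the property for all low r.e. $B$. Our set is deep. So the Lempp–Slaman theorem, which holds at all finite levels of the Ershov hierarchy, fails at the first infinite one.

We also characterize the sets below $K$ that help an infinite level of the hierarchy. For these levels, helping is the same as cupping.

## 2 Definitions and notation

**Notation 2.1** Strings are binary, and $\sigma\preceq\tau$ ($\sigma\preceq A$) says that $\sigma$ is an initial segment of $\tau$ (of $A$). We put $\hat A=\{A\restriction n:n\in\omega\}$. A set $B$ is *incomplete* if $K\not\le_T B$, and *low* if $B'\le_T K$. A computation that converges within $s$ steps queries only numbers below $s$. A set is *$n$-r.e.* if it has a recursive approximation that starts with $\emptyset$ and changes at most $n$ times on each argument; *d.r.e.* means 2-r.e. Other notation follows [10].

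A set $W$ of strings is *dense along* $A$ if every member of $\hat A$ has an extension in $W$. The set $A$ *meets* $W$ if $\hat A\cap W\neq\emptyset$. It is *1-generic over* $B$ if it meets every $B$-r.e. set that is dense along $A$.

**Definition 2.2** All ordinals are below $\varepsilon_0$ and are given in Cantor normal form. A *$\theta$-counter* for a finite or infinite sequence $v_0,v_1,\dots$ is a sequence of ordinals $\theta>o_0\ge o_1\ge\cdots$ such that $o_{s+1}<o_s$ whenever $v_{s+1}\ne v_s$.

Following Downey and Greenberg [5], $A$ is *$\theta$-c.a.* if it has a recursive approximation $A_s$ such that the sequences $(A_s(x))_s$ have $\theta$-counters, recursive uniformly in $x$. It is *$({<}\theta)$-c.a.* if it is $\beta$-c.a. for some $\beta<\theta$.

The 1-c.a. sets are the recursive sets. We call the $\omega$-c.a. sets *$\omega$-r.e.* In [7] at most $x$ changes are allowed on argument $x$; padding shows that the degrees are the same.

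**Definition 2.3** $A$ *helps* a class $\mathcal C$ if there are $B,C\in\mathcal C$ with $C\le_T A\oplus B$ and $C\not\le_T B$.

**Definition 2.4** $REC$ is the class of total recursive functions. A class $S\subseteq REC$ belongs to $EX[A]$ if some $A$-recursive machine, reading the values of any $f\in S$, converges to a program for $f$.

Throughout, $\delta$ denotes an ordinal $\omega^\gamma$ with $\gamma\ge1$. The main case is $\delta=\omega$.

## 3 Summary of facts and previous results

We need three elementary facts about counters; see [5] for background.

**Fact 3.1** *Let a sequence be cut into consecutive blocks. Suppose that the sequence of block numbers has a $\theta$-counter $o$ and that each block has a $\xi$-counter $o'$. Then $\xi\cdot o+o'$ is a $(\xi\cdot\theta)$-counter for the whole sequence.*

**Fact 3.2** *The natural sum of $\delta$-counters for finitely many sequences is a $\delta$-counter for the sequence of tuples. Hence the $\delta$-c.a. sets are closed under $\oplus$ and downward under $\le_{wtt}$. They include $K$.*

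**Fact 3.3** *There is a listing $B_0,B_1,\dots$ of the $({<}\delta^\omega)$-c.a. sets such that from $e$ one can compute a number $m_e\geq1$ and an approximation $B_{e,s}$ with $\delta^{m_e}$-counters.*

For the last fact, let $e$ code a number $m$ and programs for an approximation and its counters. On each argument start with value $0$ and counter $\delta^m$. Then copy the outputs of the programs as they appear, for as long as they obey the rules for a $\delta^m$-counter. Put $m_e=m+1$.

The ordinals below $\delta^\omega$ are closed under multiplication. If $\delta\le\alpha<\delta\cdot\omega$, then $\alpha^\omega=\delta^\omega$.

We use the following published results.

- **(G)** If $A$ is 1-generic over $B$, then $(A\oplus B)'\equiv_T A\oplus B'$, and every $B$-r.e. set recursive in $A\oplus B$ is recursive in $B$ (relativize [10, VI.3]).
- **(L)** Every nonrecursive $n$-r.e. set computes a nonrecursive r.e. set (Lachlan; see [4]).
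- **(LS)** For every nonrecursive r.e. $C$ there is an r.e. $B$ with $(C\oplus B)'\not\le_T B'$ [8].
- **(AB)** $REC\in EX[A]$ iff $K'\le_T A'$ [1].
- **(KS1)** If $C$ is r.e. and nonrecursive, then $EX[C]\neq EX[\emptyset]$ [7, Theorem 7.1].
- **(KS2)** If $A\le_T B'$ is 1-generic over $B$, then $EX[A\oplus B]=EX[B]$ [7, Theorem 9.3].

## 4 Technical summary

**Helping and cupping.** A set $A\le_T K$ helps the $({<}\delta^\omega)$-c.a. sets iff $A\oplus B\equiv_T K$ for some $\delta$-c.a. 1-generic $B$. With $\delta=\omega$ this holds for every nonrecursive set below an incomplete r.e. set (Section 5).

**D.r.e. partners.** If $A$ is nonrecursive and $({<}\omega^\omega)$-c.a., then there is a d.r.e. set $B$ with $B'\equiv_T A\oplus B\equiv_T K$ (Section 6).

**Generic sets.** There is a $\delta^\omega$-c.a. set that is 1-generic over every incomplete $({<}\delta^\omega)$-c.a. set. There is an $\omega$-r.e. set that is 1-generic over every incomplete r.e. set (Section 7).

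**Thresholds.** These bounds match. The same thresholds govern helping, preservation of jumps and preservation of $EX$-degrees (Section 8).

## 5 When a degree helps

We first express helping as a separation property.

**Definition 5.1** An *envelope* of $A$ is a set of strings $X\supseteq\hat A$. It is *tight* if there is no r.e. set $Y$ with $\hat A\subseteq Y\subseteq X$.

For example, $\hat A$ is a tight envelope iff $A$ is nonrecursive. The next lemma removes one factor $\delta$ at a time from the complexity of a tight envelope. This explains why $\delta^\omega$ is the critical level.

**Lemma 5.2** *If $A$ has a $({<}\delta^\omega)$-c.a. tight envelope, then it has a $\delta$-c.a. tight envelope.*

**Proof:** Let $k\ge1$ be least such that $A$ has a $\delta^k$-c.a. tight envelope $X$, and suppose that $k\ge2$. Write the counter for $X_s(\sigma)$ as
$$\delta\cdot b_s(\sigma)+j_s(\sigma),\qquad b_s(\sigma)<\delta^{k-1},\quad j_s(\sigma)<\delta .$$
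The sequence $b_s(\sigma)$ is nonincreasing. Let $d(\sigma)$ be the first stage at which it has its final value. Define
$$X_1=\{\tau:(\forall\sigma\preceq\tau)\,[\,d(\sigma)\le|\tau|\Rightarrow\sigma\in X\,]\}.$$
This is an envelope of $A$.

Consider the predicate "$d(\sigma)\le t\Rightarrow\sigma\in X$" of $(\sigma,t)$. At stages $s\ge t$ approximate it by $X_s(\sigma)$, with counter $j_s(\sigma)+1$, as long as $b_s(\sigma)=b_t(\sigma)$. Afterwards use the value "true" with counter $0$. Thus the predicate is $\delta$-c.a., and so is $X_1$ by Fact 3.2.

Since $k\ge2$, the envelope $X_1$ is not tight. Fix an r.e. set $Y$ with $\hat A\subseteq Y\subseteq X_1$ and define
$$X_2=\{\sigma:(\exists\tau\in Y)\,[\,\sigma\preceq\tau\wedge d(\sigma)\le|\tau|\,]\}.$$
Then $\hat A\subseteq X_2\subseteq X$, so $X_2$ is a tight envelope.

At stage $s$ guess that $\sigma\in X_2$ iff there is $\tau\in Y_s$ with $\sigma\preceq\tau$, $|\tau|\le s$ and $b_{|\tau|}(\sigma)=b_s(\sigma)$. The guesses converge to $X_2(\sigma)$. While $b_s(\sigma)$ is constant, the guess can only change from "no" to "yes". By Fact 3.1, $X_2$ is $(2\cdot\delta^{k-1})$-c.a. As $\delta^{k-1}$ is a limit ordinal, $2\cdot\delta^{k-1}=\delta^{k-1}$. This contradicts the choice of $k$. ∎

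The second lemma adapts the join theorem of Posner and Robinson [9], using the coding of Jockusch and Shore [6]. The envelope takes over the questions that would normally be put to $A$.

**Lemma 5.3** *If $A\le_T K$ and $X$ is a tight envelope of $A$, then there is a 1-generic set $B\le_{wtt}X\oplus K$ with $B'\le_T A\oplus B$.*

**Proof:** Fix a recursive approximation $A_s$ and a recursive list $(\sigma_i,t_i)$ of all pairs of a string and a number. Call $i$ *stable* if $\sigma_i\preceq A_s$ for all $s\ge t_i$. Stability is a $\Pi^0_1$ property, and $\{\sigma_i:i\text{ stable}\}=\hat A$. Let $W_e$ be the $e$-th r.e. set of strings.

Let $\beta_0$ be empty. Given $\beta_e$, call $i$ *extendible* if $\beta_e0^i1$ has an extension in $W_e$. Some $i$ satisfies one of the following:

(a) $i$ is stable and not extendible;

(b) $i$ is extendible and $\sigma_i\notin X$.

Otherwise the r.e. set $\{\sigma_i:i\text{ extendible}\}$ would lie between $\hat A$ and $X$. Take the least such $i$. In case (a) let $\beta_{e+1}=\beta_e0^i1$. In case (b) let $\beta_{e+1}$ be the first extension of $\beta_e0^i1$ enumerated into $W_e$. The set $B=\bigcup_e\beta_e$ is 1-generic.

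From $\beta_e$ and $B$ we can read off $i$, and case (a) holds iff $\sigma_i\preceq A$. Hence $A\oplus B$ computes all the $\beta_e$, together with the case used at each step. If $W_e=\{\tau:\varphi_x^\tau(x)\downarrow\}$, then $x\in B'$ iff case (b) is used at step $e$. So $B'\le_T A\oplus B$.

To compute $B\restriction n$ we need only the steps with $|\beta_e|<n$, and for these $e<n$. In each of them it suffices to test the numbers $i<n$, because $\beta_e0^n\preceq B$ if none of them qualifies. All these tests are questions to $X$ or $K$ from a finite list computable from $n$. Thus $B\le_{wtt}X\oplus K$. ∎

**Theorem 5.4** *For every $A\le_T K$ the following are equivalent:*

(1) *$A$ helps the $({<}\delta^\omega)$-c.a. sets;*

(2) *$A$ has a $\delta$-c.a. tight envelope;*

(3) *there is a $\delta$-c.a. 1-generic set $B$ with $B'\equiv_T A\oplus B\equiv_T K$.*

**Proof:** $(1\Rightarrow2)$ Let $C=\Phi^{A\oplus B}$ and $C\not\le_T B$, where $B$ and $C$ are $\delta^k$-c.a. for some $k\geq 1$. Write $\Phi[\sigma](x)$ for the computation with oracle $\sigma\oplus(B\restriction|\sigma|)$, run for $|\sigma|$ steps. Put
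$$X=\{\sigma:\neg(\exists x<|\sigma|)\,[\,\Phi[\sigma](x)\downarrow\ne C(x)\,]\}.$$
This is an envelope of $A$. It is $\delta^k$-c.a., since $X\le_{wtt}B\oplus C$.

Suppose that $Y$ is r.e. and $\hat A\subseteq Y\subseteq X$. Given $x$, use $B$ to search for $\sigma\in Y$ with $|\sigma|>x$ and $\Phi[\sigma](x)\downarrow$. The search succeeds because $\hat A\subseteq Y$, and it returns $C(x)$ because $Y\subseteq X$. This contradicts $C\not\le_T B$. Hence $X$ is tight, and Lemma 5.2 applies.

$(2\Rightarrow3)$ The set $B$ from Lemma 5.3 is $\delta$-c.a. by Fact 3.2, and $K\le_T B'\le_T A\oplus B\le_T K$.

$(3\Rightarrow1)$ Take $C=K$. ∎

**Corollary 5.5** *Every nonrecursive $({<}\delta^\omega)$-c.a. set $A$ satisfies (3).*

**Proof:** Condition (1) holds with $B=\emptyset$ and $C=A$. ∎

The characterization also gives a restriction of a different kind on the degree in [7, Theorem 12.5].

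**Corollary 5.6** *If $A$ is nonrecursive and $A\le_T D$ for an incomplete r.e. set $D$, then $A\oplus B\equiv_T K$ for some $\omega$-r.e. 1-generic set $B$.*

**Proof:** By the Modulus Lemma [10, III.3.2] there are a recursive approximation $A_s$ and a function $m\le_T D$ with $A_s\restriction n=A\restriction n$ for all $s\ge m(n)$. Let $c(n)$ be the least $s$ with $K_s\restriction n=K\restriction n$. Consider the envelope
$$X=\{\sigma:(\exists s\ge c(|\sigma|))\,[\sigma\preceq A_s]\}.$$
Its natural approximation withdraws $\sigma$ only when $K\restriction|\sigma|$ changes, so $X$ is $\omega$-r.e.

Suppose that $Y$ is r.e. and $\hat A\subseteq Y\subseteq X$. Since $\hat A$ is not r.e., $Y-\hat A$ is infinite. Given $n$, the oracle $D$ finds $\sigma\in Y-\hat A$ with $|\sigma|\ge n$. Then $c(n)\le c(|\sigma|)<m(|\sigma|)$. So $K\le_T D$, a contradiction. Thus $X$ is tight, and Theorem 5.4 applies. ∎

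## 6 Cupping with d.r.e. sets

For $\delta=\omega$, Corollary 5.5 yields an $\omega$-r.e. partner. We now obtain a d.r.e. one. As in [2, 4], a computation is destroyed by enumerating a number and restored by extracting it.

The difficulty is that $A$ may return to an old initial segment transfinitely often, as measured by its counter. We therefore keep a stack of restorable computations. Each is defended only against the changes of $A$ that the finite part of the counter allows. If all these defences fail, we obtain an approximation to $A$ with one factor $\omega$ fewer. Nonuniform arguments through the levels $\omega^k$ also occur in the work of Downey and Greenberg on the 1-3-1 lattice [5].

**Theorem 6.1** *If $A$ is nonrecursive and $({<}\omega^\omega)$-c.a., then there is a d.r.e. set $B$ with $B'\equiv_T A\oplus B\equiv_T K$.*

**Proof:** Choose $k\ge0$ such that $A$ is $\omega^{k+1}$-c.a. but not $\omega^k$-c.a. By Fact 3.2 there is an approximation for which $(A_s\restriction n)_s$ has a counter
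$$\omega\cdot b_s(n)+j_s(n),\qquad b_s(n)<\omega^k,\quad j_s(n)<\omega .$$
It suffices to build a d.r.e. set $B$ with $B'\le_T A\oplus B$. Let $B_s$ be its value at the beginning of stage $s$, with $B_0=\emptyset$.

Strategy $N_e$ deals with the question whether $e\in B'$. Its work is divided into *episodes*, each of which is either a *test* or a *hold*. Exactly one episode begins at each stage $r$, and we call it episode $r$. A test $r$ has a string $\sigma_r\preceq A_r$. It has *expired* at stage $s$ if $b_s(|\sigma_r|)<b_r(|\sigma_r|)$.

Episode $r$ owns the markers
$$I_r=\{\langle r,i\rangle:i\le p_r\},$$
where $p_r=j_r(|\sigma_r|)$ for a test and $p_r=0$ for a hold. We assume that $\langle r,i\rangle\ge r$. To *mark* $r$ is to put into $B$ an element of $I_r$ that has not been used before. To *unmark* $r$ is to remove that element.

Initially all strategies are *idle*. A strategy that is not idle has a current episode and a stack of earlier tests. Its current episode $r$ is *over* at stage $s>r$ in the following cases:

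- **(T1)** $r$ is a test and $\sigma_r\not\preceq A_s$.
- **(T2)** $r$ is a test, $\sigma_r\preceq A_s$, and $\varphi^{B_s}_{e,s}(e)\downarrow$.
- **(H)** $r$ is a hold, and the top $q$ of the stack has expired or satisfies $\sigma_q\preceq A_s$.

**Construction**

*Stage $s$:* Let $e$ be least such that $N_e$ is idle or its current episode is over. We say that $N_e$ *acts*. Make every $N_{e'}$ with $e'>e$ idle, discarding its stack and episode but leaving $B$ unchanged.

1. If $N_e$ is idle, give it an empty stack. Otherwise mark its current episode $r$. In case (T2) also push $r$ onto the stack. In case (H) also mark the top $q$ again.
2. While the stack is nonempty and its top has expired, pop the top. A popped test stays marked.
3. If the stack has a top $q$ with $\sigma_q\not\preceq A_s$, unmark $q$ and begin a hold, called a hold *for* $q$. Otherwise begin a test with $\sigma_s=A_s\restriction(h+1)$, where $h$ is the height of the stack.

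**End of construction**

A test at position $n\geq1$ of a stack has a string of length $n$. This string extends the strings of the tests beneath it.

**Claim 1** The markers never run out, and $B$ is d.r.e.

*Proof:* A hold is marked at most once. A test $q$ is marked when it ends and again whenever a hold for $q$ ends. Such a hold begins at a stage where $q$ has not expired and $\sigma_q$ is not an initial segment of the approximation. On the other hand, $\sigma_q$ is an initial segment at stage $q$ and at some stage between the beginnings of any two holds for $q$.

So if the $i$-th hold for $q$ begins at stage $s$, then $A_t\restriction|\sigma_q|$ has changed at least $i$ times between stages $q$ and $s$, while $b_t(|\sigma_q|)$ stayed constant. Hence $i\le p_q$. Each marker enters $B$ at most once and leaves at most once. □

**Claim 2** Every strategy acts only finitely often.

*Proof:* Let $N_e$ be the first strategy that acts infinitely often. Consider only the stages after all $N_{e'}$ with $e'<e$ have stopped acting.

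Let $q$ and $q'$ be successive occupants of position $n$ in the stack of $N_e$. The test $q'$ began after $q$ had expired and been popped. Therefore
$$b_{q'}(n)<b_q(n).\tag{$*$}$$
So each position has only finitely many occupants.

Suppose that some position has no permanent occupant, and let $n$ be the least one. From some stage on, the stack is constant of height $n-1$, nothing is pushed, and $A_s\restriction n$ is constant. If $n>1$, the top never expires, since otherwise the next action of $N_e$ would pop it. An episode of $N_e$ begun after this stage satisfies none of (T1), (T2), (H). Then $N_e$ stops acting, a contradiction.

Thus every position $n$ has a permanent occupant $q_n$. For $m\ge n$ we have $\sigma_{q_n}\preceq\sigma_{q_m}\preceq A_{q_m}$, and the stages $q_m$ tend to infinity. Hence $\sigma_{q_n}=A\restriction n$. The strings of the successive occupants $q$ of position $n$ therefore approximate $A\restriction n$, uniformly in $n$. By $(*)$, the ordinals $b_q(n)$ form an $\omega^k$-counter for this approximation. So $A$ is $\omega^k$-c.a., contrary to the choice of $k$. □

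Let $r_e$ be the last stage at which $N_e$ acts, and put $r_{-1}=-1$. Then $N_e$ acts at stage $r_{e-1}+1$ and is never made idle afterwards. Episode $r_e$ is never over.

**Claim 3** $e\in B'$ iff episode $r_e$ is a hold.

*Proof:* If $r_e$ is a test, then (T1) and (T2) fail at all later stages. So $\varphi_e^B(e)$ diverges.

Suppose that $r_e$ is a hold for $q$, and let $q$ have been pushed at stage $t$. Then $\varphi^{B_t}_{e,t}(e)\downarrow$. From stage $t$ on, no strategy of higher priority acts, and $N_e$ does not touch the tests beneath $q$. The strategies of lower priority were made idle at stage $t$.

Hence the only episodes marked or unmarked from stage $t$ on are $q$ and episodes $r\ge t$. The markers of the latter are at least $t$, and $I_q$ is disjoint from both $B_t$ and $B$. So $B\restriction t=B_t\restriction t$, and $e\in B'$. □

**Claim 4** Let $r>r_{e-1}$ be an episode of $N_e$. Then $r\ne r_e$ iff $I_r\cap B\ne\emptyset$ or $r$ is a test with $\sigma_r\not\preceq A$.

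*Proof:* Episode $r_e$ is never marked. If it is a test, then $\sigma_{r_e}\preceq A$, because (T1) never holds.

Any other such $r$ is marked when it ends. If nevertheless $I_r\cap B=\emptyset$, then $r$ is a test and some hold for $r$ lasts forever. By (H), $\sigma_r\not\preceq A_s$ for almost all $s$. □

Now $A\oplus B$ computes $r_e$ from $r_{e-1}$ as follows. Start with $r=r_{e-1}+1$. As long as Claim 4 shows that $r\ne r_e$, run the construction and replace $r$ by the next episode of $N_e$. By Claim 2 this terminates. By Claim 3, $B'\le_T A\oplus B$. ∎

## 7 Genericity over incomplete oracles

In this section we show that the bounds of Corollary 5.5 and Theorem 6.1 cannot be raised, and that much less is needed against r.e. oracles.

Two ideas come from [7, Section 12]. A strategy may move $A$ temporarily to another string while the weaker strategies are suspended, and the resulting injuries can be counted lexicographically. The order $\omega^e$ in [7, Lemma 12.2] already suggests the level $\omega^\omega$, although no bound is stated there. Here we use the temporary moves to code $K$ into the oracle.

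**The common framework.** Let $(B_e,V_e)$ run through all pairs in which $B_e$ comes from a given listing of oracles and $V_e$ is an r.e. set of pairs of strings. Put
$$U_e=\{\tau:(\exists\nu\preceq B_e)\,[(\tau,\nu)\in V_e]\}.$$
Every set of strings that is r.e. in a listed oracle occurs, together with that oracle, in this form. We have to satisfy

$(R_e)$ If $U_e$ is dense along $A$, then $A$ meets $U_e$ or $K\le_T B_e$.

A node $\eta\in\omega^{<\omega}$ of length $e$ works for $(R_e)$ and has a *base* string $\rho_\eta$. In the course of the construction it creates *threats*, numbered $1,2,\dots$ in order of creation. Threat $i$ includes a pair $(\tau_i,\nu_i)\in V_e$ with $\tau_i\succeq\rho_\eta$. The root has the empty base, and
$$\rho_{\eta0}=\rho_\eta0,\qquad\rho_{\eta i}=\tau_i0\quad(i\ge1).$$
Thus $|\rho_\eta|\ge|\eta|$.

At stage $s$ we follow an infinite path from the root. Each node on the path chooses as its *outcome* either $0$ or the number of one of its threats. Let $A_s$ be the union of the bases along the path. Stage $s$ is an *$\eta$-stage* if $\eta$ is on the path. It is *quiet* for $\eta$ if in addition $\eta$ has outcome $0$.

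After $A_s$ is determined, each node of length less than $s$ for which $s$ is quiet may create finitely many threats. At any time only finitely many threats exist, so the construction is recursive. The first $\eta$-stage is always quiet.

To count changes, fix $n$. The *trace* of a node $\eta$ with $|\eta|\le n$ is the sequence of strings $A_s\restriction n$, where $s$ ranges over the $\eta$-stages. For $|\eta|<n$ and an $\eta$-stage $s$, let $\mu_s=A_t\restriction n$, where $t\le s$ is the last stage that is quiet for $\eta$. An *epoch* of $\eta$ is a maximal run of consecutive $\eta$-stages on which $\mu_s$ and $K_s\restriction n$ are constant.

**Lemma 7.1** *Let $|\eta|<n$. Suppose that the trace of $\eta0$ has a $\theta$-counter and that, within each epoch, the trace of $\eta$ has a $\xi$-counter. Then the trace of $\eta$ has a $(\xi\cdot\theta\cdot(n+1))$-counter.*

**Proof:** The sequence $\mu_s$ is the trace of $\eta0$ with repetitions, and $K_s\restriction n$ changes at most $n$ times. So the epoch numbers have a $(\theta\cdot(n+1))$-counter by Fact 3.1. Apply Fact 3.1 once more. ∎

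Nodes of length $n$ have constant traces, so we put $\theta_n=1$. In each construction we obtain $\theta_e$-counters for the nodes of length $e$ by downward induction on $e$. All blocks used can be recognized as the construction runs, so the counters are recursive uniformly in $n$ and $\eta$. The trace of the root is $(A_s\restriction n)_s$. It will follow that $A=\lim_sA_s$ exists, and that $\rho_\eta\preceq A$ whenever there are infinitely many $\eta$-stages.

**Theorem 7.2** *There is a $\delta^\omega$-c.a. set that is 1-generic over every incomplete $({<}\delta^\omega)$-c.a. set.*

**Proof:** Take the oracles from Fact 3.3, and let $B_{e,s}$ have $\delta^{m_e}$-counters. Threats are triples $(\tau,\nu,k)$.

**Strategy of a node $\eta$ of length $e$ at an $\eta$-stage $s$**

1. Call a threat $(\tau,\nu,k)$ *live* if $\nu\preceq B_{e,s}$ and $k\in K_s$. The outcome is the least number of a live threat, or $0$ if there is none.
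2. If $s$ is quiet and $s>e$, create a threat $(\tau,\nu,k)$ for all $(\tau,\nu)\in V_{e,s}$ and $k\le s$ such that $k\notin K_s$ and $\tau$ extends both $\rho_\eta$ and $A_s\restriction k$.

**End of strategy**

**Claim 1** $A$ exists and is $\delta^\omega$-c.a.

*Proof:* Fix $n$, a node $\eta$ of length $e<n$, and an epoch of $\eta$ with $\mu_s=\mu$. Call a threat *old* if it was created before the first stage of the epoch.

Consider a threat $(\tau,\nu,k)$ created at a stage $t$ of the epoch. If it is live during the epoch, then $k$ has entered $K$ after stage $t$. So $k\ge n$ and $\tau\succeq A_t\restriction n=\mu$. It follows that the trace has value $\mu$ at every stage of the epoch at which no old threat is live.

Cut the epoch into maximal blocks on which the set of live old threats is constant. This set depends on finitely many values of $B_{e,s}$ and $K_s$, at arguments known when the epoch begins. By Fact 3.2 the block numbers have a $\delta^{m_e}$-counter. In each block the trace of $\eta$ is either constant or a part of the trace of a single child, so it has a $\theta_{e+1}$-counter. By Fact 3.1 and Lemma 7.1 we can take
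$$\theta_e=\theta_{e+1}\cdot\delta^{m_e}\cdot\theta_{e+1}\cdot(n+1).$$
Hence $\theta_0<\delta^\omega$ for every $n$. □

**Claim 2** Every $(R_e)$ is satisfied.

*Proof:* Suppose that $\eta$ has length $e$ and is visited infinitely often. Call a threat $(\tau,\nu,k)$ *true* if $\nu\preceq B_e$ and $k\in K$. A true threat is live at almost all stages, and any other threat at only finitely many.

If $\eta$ has a true threat, then the least one, say $i$, is the outcome at almost all $\eta$-stages. So $\tau_i\preceq A$, and $A$ meets $U_e$.

Now assume that $\eta$ has no true threat. Then infinitely many stages are quiet, since otherwise there would be finitely many threats and eventually none would be live. Suppose that $U_e$ is dense along $A$. We claim that
$$k\notin K\iff\eta\text{ creates a threat }(\tau,\nu,k)\text{ with }\nu\preceq B_e .$$
The direction from right to left holds because no threat is true. For the converse, choose $(\tau,\nu)\in V_e$ with $\nu\preceq B_e$ and $\tau\succeq A\restriction\max(k,|\rho_\eta|)$. The threat $(\tau,\nu,k)$ is created at every sufficiently late quiet stage. So $\overline K$ is r.e. in $B_e$, and $K\le_T B_e$.

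In both cases some child of $\eta$ is visited infinitely often. The claim follows by induction on $e$. □

This proves the theorem. ∎

The factor $\delta^{m_e}$ appears because old threats may become live one after another. If $B_e$ is r.e., its changes cannot be undone. We can then arrange the threats in a chain and remove all troublesome ones by forcing a single change.

**Theorem 7.3** *There is an $\omega$-r.e. set that is 1-generic over every incomplete r.e. set.*

**Proof:** Let the $B_e$ range over the r.e. sets, with recursive enumerations $B_{e,s}$. Each node keeps some of its threats in a finite *chain*, with positions $0,1,\dots$. A threat is now a quadruple $(\tau,\nu,\pi,\kappa)$. At position $k$ we have $|\pi|=|\kappa|=k$.

**Strategy of a node $\eta$ of length $e$ at an $\eta$-stage $s$**

1. If some threat in the chain has $\nu\not\preceq B_{e,s}$, delete the first such threat and all threats after it.
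2. Let $t<s$ be the last quiet stage; it exists if the chain is nonempty. A threat in the chain is *stale* if $\pi\not\preceq A_t$ or $\kappa\not\preceq K_s$. The outcome is the number of the first stale threat in the chain, or $0$ if there is none.
3. Suppose that $s$ is quiet, $s>e$, and $\pi\preceq A_s$ for all threats in the chain. Let $h$ be the length of the chain. Look for a pair $(\tau,\nu)\in V_{e,s}$ such that $\nu\preceq B_{e,s}$ and $\tau$ extends both $\rho_\eta$ and $A_s\restriction h$. If there is one, take the pair with least code and append the new threat $(\tau,\nu,A_s\restriction h,K_s\restriction h)$.

**End of strategy**

By step 3, the strings $\pi$ in a chain extend one another, and $\pi\preceq\tau$ in every threat.

**Claim 1** $A$ exists and is $\omega$-r.e.

*Proof:* Fix $n$, a node $\eta$ of length $e<n$, and an epoch of $\eta$ with $\mu_s=\mu$. Call a threat *short* if its position is at most $n$.

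At every stage of the epoch except the first, the stage $t$ of step 2 satisfies $A_t\restriction n=\mu$. Also $K_s\restriction n$ is constant. So from the second stage of the epoch on, a short threat does not change between stale and not stale. Short threats created during the epoch are not stale in it.

If there is a stale short threat at the second stage, then the first such threat is the outcome until it is deleted. All other stale short threats are deleted no later than it is.

Once there is no stale short threat, the trace has value $\mu$ for the rest of the epoch. This is clear when the outcome is $0$. Otherwise the outcome is a threat at a position greater than $n$. Its string $\tau$ extends the string $\pi$ at position $n$, and this $\pi$ equals $\mu$ because its threat is not stale.

So the epoch splits into at most three blocks: its first stage, a part of the trace of a single child, and a constant part. By Fact 3.1 and Lemma 7.1 we can take
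$$\theta_e=\theta_{e+1}\cdot3\cdot\theta_{e+1}\cdot(n+1).$$
Hence $\theta_0$ is finite for every $n$. □

**Claim 2** Every $(R_e)$ is satisfied.

*Proof:* Suppose that $\eta$ has length $e$ and is visited infinitely often. Call a threat *permanent* if it is never deleted. Since $B_e$ is r.e., a threat is permanent iff $\nu\preceq B_e$ holds for it and for all its predecessors in the chain. So $B_e$ can decide which threats are permanent.

*Case 1: Some permanent threat is stale at some $\eta$-stage.* That stage is not quiet. So the stage $t$ of step 2 is unchanged at the next $\eta$-stage. A disagreement between $\kappa$ and $K_s$ also persists. By induction the threat remains stale forever, and no further threats are created. The chain and its first stale threat $i$ eventually settle. Then $\nu_i\preceq B_e$, and $i$ is the outcome at almost all $\eta$-stages. So $A$ meets $U_e$.

*Case 2: No permanent threat is ever stale.* Infinitely many stages are quiet. Otherwise the chain would eventually consist of permanent threats only, and the next $\eta$-stage would be quiet.

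Suppose that $U_e$ is dense along $A$. We show by induction on $k$ that position $k$ receives a permanent threat. Let $(\tau,\nu)\in V_e$ be the pair of least code such that $\nu\preceq B_e$ and $\tau$ extends both $\rho_\eta$ and $A\restriction k$. At all sufficiently late stages, the search in step 3 with $h=k$ returns this pair.

The permanent threats before position $k$ satisfy $\pi\preceq A_s$ at every quiet stage $s$ after their creation. Otherwise one of them would be stale at the next $\eta$-stage. If position $k$ had no permanent occupant, it would be vacant at step 3 of arbitrarily late quiet stages. At such a stage it would receive a threat with the pair $(\tau,\nu)$, and this threat would be permanent. This completes the induction.

The permanent threat at position $k$ is never stale, so its last component is $K\restriction k$. The oracle $B_e$ can find this threat. Hence $K\le_T B_e$.

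In both cases some child of $\eta$ is visited infinitely often, and the claim follows by induction on $e$. □

This proves the theorem. ∎

## 8 The thresholds

We now combine the lower and upper bounds.

**Theorem 8.1** *Let $\mathcal C$ and $t(\mathcal C)$ be given by a row of the following table.*

| $\mathcal C$ | $t(\mathcal C)$ |
|---|---|
| r.e. sets | $\omega$ |
| $n$-r.e. sets, for fixed $n\ge2$ | $\omega^\omega$ |
| $\alpha$-c.a. sets, for fixed $\omega\le\alpha<\varepsilon_0$ | $\alpha^\omega$ |

*Then some nonrecursive $t(\mathcal C)$-c.a. set $A$ has all four properties below, and no nonrecursive $({<}t(\mathcal C))$-c.a. set has any of them.*

(1) *$A$ is 1-generic over every incomplete $B\in\mathcal C$.*

(2) *$A$ does not help $\mathcal C$.*

(3) *$(A\oplus B)'\equiv_T B'$ for all $B\in\mathcal C$.*

(4) *$EX[A\oplus B]=EX[B]$ for all $B\in\mathcal C$.*

**Proof:** In the second row let $\delta=\omega$. In the third row let $\delta$ be the largest power of $\omega$ with $\delta\le\alpha$. In both rows $t(\mathcal C)=\delta^\omega$, and all members of $\mathcal C$ are $({<}\delta^\omega)$-c.a.

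*Existence.* Take $A$ from Theorem 7.3 in the first row and from Theorem 7.2 in the others. Then (1) holds, so $A$ is nonrecursive. Also $A\le_T K$. For incomplete $B$, properties (3) and (4) follow from (G) and (KS2). For complete $B$ they hold because $A\oplus B\equiv_T B$.

In the first row (2) follows from (G). In the other rows, (G) shows that $K\not\le_T A\oplus B$ for every incomplete $\delta$-c.a. set $B$. By Theorem 5.4, $A$ does not even help the $({<}\delta^\omega)$-c.a. sets.

*Optimality.* Let $A$ be nonrecursive and $({<}t(\mathcal C))$-c.a. In the first row $A$ has $n$-r.e. degree for some $n$, so by (L) it computes a nonrecursive r.e. set. With $B=\emptyset$ this refutes (2), refutes (1) by (G), and refutes (4) by (KS1). Property (3) fails by (LS).

In the other rows, Theorem 6.1 and Corollary 5.5, respectively, give a low $B\in\mathcal C$ with $A\oplus B\equiv_T K$. This refutes (2) and (3) directly, and (1) by (G). Finally $REC\in EX[A\oplus B]-EX[B]$ by (AB), so (4) fails. ∎

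Three special cases settle the questions raised in the introduction.

**Corollary 8.2**

(1) *The degree in [7, Theorem 12.1] can be chosen $\omega$-r.e. The degree in [7, Theorem 12.5] can be chosen $\omega^\omega$-c.a., but it is never $({<}\omega^\omega)$-c.a. and never lies below an incomplete r.e. degree.*

(2) *The statement "every nonzero $\alpha$-c.a. degree joins an incomplete d.r.e. degree to $\mathbf 0'$" is true iff $\alpha<\omega^\omega$.*

(3) *There is a nonzero deep $\alpha$-c.a. degree iff $\alpha\ge\omega$.*

**Proof:** Part (1) follows from Theorem 8.1 and Corollary 5.6. Part (2) follows from Theorem 6.1 and the second row of Theorem 8.1. Part (3) is property (3) in the first row. ∎

## 9 Conclusion and Open Problems

We have located the simplest nonrecursive sets that do not help the r.e., the $n$-r.e. or, for $\omega\le\alpha<\varepsilon_0$, the $\alpha$-c.a. sets. Allowing the oracles to withdraw each element once moves the threshold from $\omega$ to $\omega^\omega$. It then stays there for all levels below $\omega^\omega$.

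Some questions remain. By Theorem 5.4, a degree below $\mathbf 0'$ that joins an incomplete $\omega^k$-c.a. degree to $\mathbf 0'$ also joins a low $\omega$-r.e. degree to $\mathbf 0'$. Must it have an incomplete d.r.e. partner? Theorem 6.1 gives one only when the degree bounds a nonzero $({<}\omega^\omega)$-c.a. degree.

We have no characterization of the sets that help the r.e. sets. In particular, does every nonrecursive set below an incomplete r.e. set help them? Finally, one may take $B$ and $C$ in Definition 2.3 from different classes. What is the threshold when $B$ is r.e. and $C$ is $\omega$-r.e.?
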